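# When is reinforcement learning "data-hungry"? Stability determines the regret of every linear MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan and Wainwright showed that stability of occupation measures can reduce the regret of reinforcement learning from $\sqrt T$ to $\log T$. We show that, for linear Markov decision processes, a local form of this stability is both necessary and sufficient. To each instance we associate a modulus $W(\epsilon)$, which measures how much the occupation measures of $\epsilon$-optimal policies can differ. Up to a logarithmic factor and an additive constant, the local minimax regret equals $\sup_\epsilon\min\{T\epsilon,\,W(\epsilon)^2/\epsilon\}$. A single algorithm attains this value on every instance and for every $T$, up to a factor polynomial in the dimension, the horizon and $\log T$. The state and action spaces are arbitrary, and no gap, margin, curvature, coverage or pilot estimate is assumed. As consequences, curved feature sets obey a sharp dichotomy between polylogarithmic and $\sqrt T$ regret, every exponent in $[0,1/2]$ occurs in general, and standard optimism can be suboptimal by a power of $T$.

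## 1 Introduction

The worst-case regret of reinforcement learning (RL) with linear function approximation grows as $\sqrt T$ in the number of episodes [17]. Many individual problems are far easier. For discrete actions, this is usually explained by a positive gap between the best action and the others. Continuous control problems typically have no such gap.

Duan and Wainwright [9] identified a different mechanism. The value gap of a greedy policy is bounded by a Bellman residual integrated against a *difference* of two occupation measures. When occupation measures are stable, both factors are small. They deduced logarithmic regret from curvature of the feature sets, bounded covariate shift near the optimal policy, and an accurate pilot estimate. They left open the question of lower bounds, as well as the case in which the optimal policy has a singular feature covariance.

These are special cases of a broader question: *given an MDP, what regret does it permit, and can a learner achieve that regret without knowing which favorable structure is present?* We answer both parts for linear MDPs.

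### 1.1 A simple illustrative example

Consider one stage, one state, and an action $a\in[-1,1]$. For $p\in[1,2]$, take
$$\phi(a)=(a,\;1-|a|^p),\qquad \theta=(0,\tfrac12), \tag{1}$$
with rewards $\langle\phi(a),\theta\rangle$ observed in noise. The optimal action $a=0$ reveals nothing about the first coordinate of $\theta$, so its covariance is singular. There is no gap.

Suppose that we can afford regret of order $\epsilon$ per episode. Playing $a=\epsilon^{1/p}$ gives information of order $\epsilon^{2/p}$ about the hidden coordinate. Playing the bad action $a=1$ with probability $\epsilon$ gives information of order $\epsilon$, which is much larger when $p<2$. Our theory shows that the optimal regret is, up to logarithms,
$$T^{(2p-2)/(3p-2)}.$$
The exponent runs continuously from $0$ to $1/2$.

### 1.2 Contributions of this paper

**A formula for the regret of each instance:** Theorem 1 identifies the local minimax regret with an explicit functional of the stability modulus. In particular, it is polylogarithmic if and only if $W(\epsilon)^2\le\epsilon\,\mathrm{polylog}(1/\epsilon)$ for small $\epsilon$.

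**One algorithm for all instances:** Theorem 2 attains this functional without knowledge of the transitions or the modulus. The bound has no instance-dependent burn-in term.

**Reconsidering curvature and optimism:** For feature sets with two-sided curvature, a nonsingular covariance under the optimal policy is necessary and sufficient for polylogarithmic regret. We also show that standard optimistic algorithms cannot satisfy Theorem 2.

### 1.3 Related work

**Sufficient conditions for fast rates:** Logarithmic or constant regret in linear MDPs is known under a uniform gap [14, 22, 31]. Margin and growth conditions give fast off-line rates [16, 30], and curvature gives logarithmic regret in continuous control [9, 3]. In contrast, linear bandits on the sphere require $\sqrt T$ regret [23]. For structured linear quadratic regulators, Liu [21] locates the boundary between logarithmic and square-root local minimax regret; see also [24].

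**Instance optimality:** The Graves–Lai theory [13] and its extensions [7, 26] identify the exact coefficient of $\log T$ when the optimal decision is separated by a gap. Lattimore and Szepesvári [20] showed that optimism can miss this coefficient. Our results are coarser in their constants, but they cover gap-free problems, where the growth rate itself is in question.

The closest algorithms use experimental design, for regret in linear bandits [28] and for policy identification in linear MDPs [27]. The latter has lower-order terms that depend on a reachability parameter. Data-driven exploration rates appear for contextual bandits in [11]. The decision-estimation coefficient [10] concerns the worst case over a model class. To our knowledge, no earlier algorithm has locally minimax regret on every linear MDP.

**Borrowed tools:** Our benchmark follows the hardest-local-alternative approach of [8, 4]. The condition $W^2\lesssim\epsilon$ is an analogue of the Bernstein condition in localized risk minimization [2, 19]. Obtaining coverage from first-order regret bounds is an idea from [25]. Our implementation uses the weighted regression, monotone value estimates and rare updates of [32, 15]. Probing a confidence ellipsoid along $2d$ directions goes back to [6].

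## 2 The optimal regret of a linear MDP

### 2.1 Basic set-up

Consider an episodic MDP $M$ with horizon $H$. Initial states are drawn independently from a fixed unknown distribution. We are given features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$. The sets $\Phi(s)=\{\phi(s,a):a\in\mathcal A\}$ are compact, and we assume that maximizers can be selected measurably.

The MDP is *linear* [17]: its mean rewards and transition operators satisfy
$$r_h=\langle\phi,\theta_h\rangle,\qquad P_hV=\langle\phi,\mu_h(V)\rangle\quad\text{for all bounded }V,$$
where $|r_h|\le1$, $\|\theta_h\|_2\le\sqrt d$ and $\|\mu_h(V)\|_2\le\sqrt d\,\|V\|_\infty$. Both $\theta_h$ and $\mu_h$ are unknown. Rewards are observed with independent $N(0,1)$ noise.

A *policy* chooses actions using the states and actions of the current episode, together with private randomness. In particular, mixtures of policies are policies. Let $J(\pi)$ be the expected return, let $\pi^\star$ be greedy for the optimal $Q$-function, and set
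$$\Delta(\pi)=J(\pi^\star)-J(\pi)\in[0,2H].$$
An algorithm $\mathsf A$ selects a policy $\pi_t$ before each episode. Its regret is $\mathrm{Reg}_T(\mathsf A,M)=\mathbb E\sum_{t\le T}\Delta(\pi_t)$. Throughout, $T\ge2$ and $c$ denotes a universal constant.

For $v=(v_1,\dots,v_H)\in\mathbb R^{dH}$, define $m(\pi)\in\mathbb R^{dH}$ and $\|v\|_\pi$ by
$$\langle m(\pi),v\rangle=\mathbb E_\pi\sum_h\langle\phi(S_h,A_h),v_h\rangle,\qquad \|v\|_\pi^2=\mathbb E_\pi\sum_h\langle\phi(S_h,A_h),v_h\rangle^2.$$
Let $M_v$ be the MDP with $\theta$ replaced by $\theta+v$. Its return is $J_v(\pi)=J(\pi)+\langle m(\pi),v\rangle$, and we write $\Delta_v$ for its value gap. The *local minimax regret* is
$$\mathfrak M_T(M;b)=\sup_{\|v\|_2\le b}\ \inf_{\mathsf A}\ \max_{M'\in\{M,M_v,M_{-v}\}}\mathrm{Reg}_T(\mathsf A,M'),\qquad \mathfrak M_T(M)=\mathfrak M_T(M;1).$$
The algorithm in this benchmark knows the transitions exactly, and knows that the reward is one of three given candidates.

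### 2.2 Stability determines the regret

Let $\Pi_\epsilon=\{\pi:\Delta(\pi)\le\epsilon\}$ and $\|v\|_\epsilon=\sup_{\pi\in\Pi_\epsilon}\|v\|_\pi$. The *stability modulus* and *critical regret* are
$$W(\epsilon)=\sup_{\pi,\pi'\in\Pi_\epsilon}\ \sup_{\|v\|_\epsilon\le1}\langle m(\pi)-m(\pi'),v\rangle,\qquad \mathcal C_T(M)=\sup_{\epsilon>0}\min\Big\{T\epsilon,\ \frac{W(\epsilon)^2}{\epsilon}\Big\}.$$
By Cauchy–Schwarz, $W\le2\sqrt H$, and so $\mathcal C_T\le2\sqrt{HT}$.

The modulus modifies the occupation measure stability of [9] in two ways. It indexes policies by their value gap. It also normalizes test functions using all near-optimal policies, rather than $\pi^\star$ alone.

Let $\lambda_M\in(0,1]$ be the minimum of $\sup_\pi\|v\|_\pi^2$ over unit vectors orthogonal to the subspace on which this supremum vanishes. (Set $\lambda_M=1$ if there are no such vectors.) This constant is used only to ensure that the perturbation in the lower bound has $\|v\|_2\le1$.

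**Theorem 1.** *For every linear MDP and every $T$,*
$$2^{-12}\big(\mathcal C_T(M)-256H/\lambda_M\big)\ \le\ \mathfrak M_T(M)\ \le\ c\,\big(\mathcal C_T(M)\log T+H\big).$$

The upper bound here uses algorithms tailored to $M$. Our main result removes that dependence. Let $\iota=\log(2dHT)$.

**Theorem 2.** *The algorithm $\mathsf A^\star$ of Section 2.3, which is given only $\phi$, $H$ and $T$, satisfies on every linear MDP*
$$\mathrm{Reg}_T(\mathsf A^\star,M)\ \le\ c\,d^6H^8\iota^5\,\Big(H+\min\big\{\mathcal C_T(M),\ \mathfrak M_T(M;b)\big\}\Big),$$
*where $b=c\,dH^2\sqrt\iota$.*

See Section 4 for both proofs. Theorem 2 does not involve $\lambda_M$. We have not tried to optimize its polynomial factor.

### 2.3 The algorithm

For linear functions $f=(f_1,\dots,f_H)$, let $\pi_f$ be the greedy policy and define
$$\ell_h^f(s,a)=\max_{a'}f_h(s,a')-f_h(s,a)\ge0,\qquad \Delta_f(\pi)=\mathbb E_\pi\sum_h\ell^f_h(S_h,A_h).$$
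The loss $\ell^f$ is known to the learner, and $\Delta_f$ serves as a proxy for $\Delta$. Choose a large universal constant $c_1$, then a large universal constant $c_2$, and set
$$\alpha=c_1d^{3/2}H\iota,\qquad \beta=c_1\sqrt{dH^3\iota},\qquad Z=c_2\,dH^2\alpha^2\iota,\qquad B=130\,\beta\sqrt{dH}.$$

Start with $f=0$, $\epsilon=H$ and $n=\lceil32HZB^2/\epsilon\rceil$. Repeat the following *round* until $T$ episodes have been played. Each round uses only its own data. Sums over $i$ range over the stage-$h$ samples, with features $\phi_i$, observed rewards $Y_i$ and next states $s_i'$.

**Phase 1 (priced exploration, $n$ episodes).** Set $\varrho=Z/(n\epsilon)$. Initialize $\Lambda_h=\Gamma_h=I$, $q_h\equiv H-h$ and $U_{H+1}\equiv0$. Perform a *refresh* before the first episode, and whenever some $\det\Lambda_h$ or $\det\Gamma_h$ has doubled since the last refresh. A refresh computes, for $h=H,\dots,1$,
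$$\begin{aligned}
\widehat w_h&=\Gamma_h^{-1}\textstyle\sum_i\sigma_i^{-2}\phi_i\,U_{h+1}(s_i'), &\quad q_h&\leftarrow\min\big\{q_h,\ (\langle\phi,\widehat w_h\rangle+\alpha\|\phi\|_{\Gamma_h^{-1}})_+\big\},\\
b_h&\leftarrow\|\phi\|^2_{\Lambda_h^{-1}}, &\quad U_h(s)&\leftarrow\max_a\,(b_h+q_h-\varrho\,\ell^f_h)(s,a).
\end{aligned}$$
Play the actions that attain the last maximum. For each new stage-$h$ sample $(s_i,a_i)$, set
$$\sigma_i^2=\max\big\{q_h(s_i,a_i),\ \alpha\|\phi_i\|_{\Gamma_h^{-1}},\ 1/T\big\}.$$
Then add $\phi_i\phi_i^\top$ to $\Lambda_h$ and $\sigma_i^{-2}\phi_i\phi_i^\top$ to $\Gamma_h$.

**Phase 2 (fitted $Q$-iteration with probes).** Let $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_H)$, and define the probes
$$\mathcal U=\{\pm129\,\beta\sqrt{dH}\,\Lambda^{-1/2}e_j:\ j\le dH\}.$$
For each $u\in\mathcal U\cup\{0\}$, start from $V^u_{H+1}=0$ and compute
$$g^u_h=\Big\langle\phi,\ u_h+\Lambda_h^{-1}\sum_i\phi_i\big(Y_i+V^u_{h+1}(s_i')\big)\Big\rangle.$$
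Here $V_h^u(s)$ is $\max_ag_h^u(s,a)$ clipped to $[-L_h,L_h]$, with $L_h=2(H-h+1)$.

**Phase 3 (stability test, $n$ episodes).** Play the old greedy policy $\pi_f$. Let $\widehat\Delta_u$ be the average of $\sum_h\ell_h^{g^u}$ over these episodes.

- If $\widehat\Delta_u\le7\epsilon$ for all $u\in\mathcal U$, the round *passes*. Set $f\leftarrow g^0$, halve $\epsilon$, and reset $n=\lceil32HZB^2/\epsilon\rceil$.
- Otherwise the round *fails*. Keep $f$ and $\epsilon$, and double $n$.

The algorithm uses $\mathrm{poly}(d,H,T)$ arithmetic operations and maximizations over actions at observed states. For finite action sets, it runs in polynomial time.

### 2.4 Intuition

A learner who pays regret $\epsilon$ per episode is, on average, playing a policy in $\Pi_\epsilon$. After $n$ episodes, reward changes with $\|v\|_\epsilon\lesssim n^{-1/2}$ remain invisible. Such changes move value differences within $\Pi_\epsilon$ by $W(\epsilon)/\sqrt n$. Improving on accuracy $\epsilon$ therefore takes about $W(\epsilon)^2/\epsilon^2$ episodes and costs regret $W(\epsilon)^2/\epsilon$.

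Unknown transitions do not change this calculation, because the Bellman residual of a fitted $Q$-function acts as a linear reward change. Phase 1 gathers all the information available at cost $\epsilon$ per episode, up to a polynomial factor. Phase 3 then either certifies progress or reveals that a hard local alternative exists.

## 3 Consequences

The results of this section are proved in Appendix C.

### 3.1 The regret exponent

**Corollary 1.** *Let $\gamma=\min\{1,\ \liminf_{\epsilon\to0}\log W(\epsilon)^2/\log\epsilon\}$. Then*
$$\limsup_{T\to\infty}\frac{\log(1+\mathfrak M_T(M))}{\log T}=\frac{1-\gamma}{2-\gamma},$$
*and the regret exponent of $\mathsf A^\star$ is at most this value. Moreover, $\mathfrak M_T(M)$ is polylogarithmic in $T$ if and only if $W(\epsilon)^2\le\epsilon\,\mathrm{polylog}(1/\epsilon)$ for small $\epsilon$. In that case, the regret of $\mathsf A^\star$ is polylogarithmic as well.*

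### 3.2 From curvature to a dichotomy

Write $Q_h^\star=\langle\phi,w_h^\star\rangle$, $\phi_h^\star(s)=\phi(s,\pi_h^\star(s))$ and $\mathrm{adv}_h=V_h^\star-Q_h^\star$. Let $\Sigma_h$ be the second-moment matrix of $\phi_h^\star(S_h)$ under $\pi^\star$. Consider the growth condition
$$\|\phi(s,a)-\phi_h^\star(s)\|_2^2\le L\cdot\mathrm{adv}_h(s,a)\qquad\text{for all }h,s,a. \tag{2}$$
It follows from condition (Curv2) of [9] with a bounded curvature parameter: apply that condition to the weights $w_h^\star+t(\phi-\phi_h^\star)$ for a small fixed $t>0$.

We say that the curvature is *two-sided* if (2) holds and, for some $r_0>0$, each $\Phi(s)$ contains a ball of radius $r_0$ through each point $\phi_h^\star(s)$. The disks in Example 1 of [9] are of this type.

**Corollary 2.**

*(a) If (2) holds and $\Sigma_h\succeq\lambda I$ for all $h$, with $\lambda>0$, then $\mathcal C_T(M)\le16\,dH^2L/\lambda$ for all $T$.*

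*(b) Suppose that the curvature is two-sided, and that no $V_h^\star(S_h)$ vanishes almost surely under $\pi^\star$. If some $\Sigma_h$ is singular, then $\mathfrak M_T(M)\ge c_M\sqrt T$ for some $c_M>0$ and all large $T$.*

Part (a) gives polylogarithmic regret without the pilot estimate or absorbing region assumed in [9], although with larger polynomial and logarithmic factors. Part (b) settles the singular case for two-sided curvature: no exploration scheme restores the fast rate.

### 3.3 Gaps and margins

Let $\mathrm{gap}_h(s)=\inf\{\mathrm{adv}_h(s,a):\phi(s,a)\ne\phi_h^\star(s)\}$.

**Corollary 3.** *For all $\epsilon,t>0$,*
$$W(\epsilon)^2\le16H\Big(\frac\epsilon t+\sum_h\mathbb P_{\pi^\star}\big[\mathrm{gap}_h(S_h)<t\big]\Big).$$

A gap of size $t$ along optimal trajectories alone therefore gives $\mathcal C_T\le16H/t$. If the probabilities are $O(t^\tau)$, then $\mathcal C_T=O(T^{1/(2+\tau)})$, with no coverage assumption.

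### 3.4 When is optimism not enough?

On example (1), the optimistic algorithm of [1] with confidence level $1-1/T$ satisfies $\mathbb E\sum_t\Delta(a_t)^2=O(\log^2T)$. Indeed, each gap is at most twice the confidence width, and the squared widths sum to this order. This property already rules out the guarantee of Theorem 2.

**Corollary 4.** *For example (1), $\mathcal C_T(M)\asymp T^{(2p-2)/(3p-2)}$. Now let $1<p<2$, and suppose that an algorithm satisfies $\mathbb E\sum_t\Delta(a_t)^2\le K$ on $M$, with $K\ge1$. Then, for large $T$, there is an instance $M_v$ on which its regret is at least $c_p\sqrt T\,K^{-1/(2p-2)}$, whereas $\mathsf A^\star$ has regret $O(T^{1/2-\eta_p})$. Here $c_p,\eta_p>0$ depend only on $p$.*

## 4 Proofs

### 4.1 Proof of Theorem 1

We begin with a testing lemma.

**Lemma 1.** *Let $n\le T$.*

*(a) Suppose that $\Delta_v(\rho)+\Delta_{-v}(\rho)\ge2\epsilon$ for every policy $\rho$. Any algorithm with $\mathbb E_M\sum_{t\le n}\|v\|_{\pi_t}^2\le\frac14$ has regret at least $n\epsilon/4$ on $M_v$ or on $M_{-v}$.*

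*(b) Suppose that $\langle m(\pi)-m(\pi'),v\rangle\ge4\epsilon$ for some $\pi,\pi'\in\Pi_\epsilon$, and that $n\|v\|_\epsilon^2\le\frac14$. Then every algorithm has regret at least $n\epsilon/4$ on one of $M$, $M_v$, $M_{-v}$.*

*Proof.* (a) Over the first $n$ episodes, the Kullback–Leibler divergence from $M$ to $M_{\pm v}$ is $\frac12\mathbb E_M\sum_t\|v\|_{\pi_t}^2\le\frac18$. By Pinsker's inequality, the total variation distances are at most $\frac14$. The two events $\{\sum_{t\le n}\Delta_{\pm v}(\pi_t)\ge n\epsilon\}$ cover the sample space. One has probability at least $\frac12$ under $M$, and hence at least $\frac14$ under the corresponding alternative.

(b) For every $\rho$,
$$\Delta_v(\rho)+\Delta_{-v}(\rho)\ge J_v(\pi)+J_{-v}(\pi')-2J(\rho)\ge2\epsilon.$$
If the regret on $M$ exceeds $n\epsilon$, we are done. Otherwise, the mixture of the first $n$ policies played on $M$ belongs to $\Pi_\epsilon$. Then $\mathbb E_M\sum_{t\le n}\|v\|_{\pi_t}^2\le n\|v\|_\epsilon^2$, and part (a) applies. ∎

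**Lower bound.** We may assume that $\mathcal C_T\ge256H/\lambda_M$. Choose $\epsilon$ with $\min\{T\epsilon,W^2/\epsilon\}\ge\mathcal C_T/2$, where $W=W(\epsilon)$. Since $W^2/\epsilon\ge128H$ and $W\le2\sqrt H$, we have $W\ge16\epsilon$, and in particular $\epsilon\le2H$.

By the definition of $W$, there are $\pi,\pi'\in\Pi_\epsilon$ and $v$ with
$$\langle m(\pi)-m(\pi'),v\rangle=4\epsilon,\qquad\|v\|_\epsilon\le8\epsilon/W.$$
We may take $v$ orthogonal to the subspace in the definition of $\lambda_M$. Any policy $\rho$, mixed into $\pi^\star$ with weight $\epsilon/(2H)$, gives a member of $\Pi_\epsilon$. Therefore
$$\|v\|_\rho^2\le\frac{2H}\epsilon\|v\|_\epsilon^2\le\frac{256H}{\mathcal C_T}\le\lambda_M,$$
so that $\|v\|_2\le1$. Apply Lemma 1(b) with $n=\min\{T,\lfloor W^2/(256\epsilon^2)\rfloor\}$. Since $n\epsilon\ge\mathcal C_T/1024$, the lower bound follows.

**Upper bound.** Fix $v$ with $\|v\|_2\le1$. The function
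$$w(\epsilon)=\sup_{\pi,\pi'\in\Pi_\epsilon}\langle m(\pi)-m(\pi'),v\rangle$$
is concave and takes values in $[0,2\sqrt H]$. If $w(\epsilon)\le\epsilon/2$, mixing with $\pi^\star$ shows that
$$|\langle m(\rho)-m(\pi^\star),v\rangle|\le\tfrac12\max\{\epsilon,\Delta(\rho)\}\quad\text{for all }\rho.$$
Every policy in $\Pi_\epsilon$ is then $2\epsilon$-optimal in all three MDPs.

Let $\epsilon\le4\sqrt H$ be the infimum of such values. If $\epsilon=0$, then $\pi^\star$ is optimal in all three MDPs. Otherwise $w(\epsilon)=\epsilon/2$ by continuity, so some $\pi\in\Pi_\epsilon$ has
$$I:=\|v\|_\pi^2\ge\epsilon^2/(8W(\epsilon)^2).$$
Play this $\pi$ for $n=\min\{T,\lceil16I^{-1}\log T\rceil\}$ episodes. Then play an optimal policy of the candidate with the largest likelihood.

The variable $X=\sum_h\langle\phi,v_h\rangle^2$ lies in $[0,1]$. Hence the one-episode Hellinger affinity between any two candidates is at most $\mathbb E_\pi e^{-X/8}\le e^{-I/16}$. If $n<T$, the selection is wrong with probability at most $2/T$. The regret is thus at most $2n\epsilon+8H\le c(\mathcal C_T\log T+H)$. ∎

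### 4.2 Proof of Theorem 2

**High-level outline:** Call $f$ *$\epsilon$-accurate* if
$$|\Delta_f(\pi)-\Delta(\pi)|\le\epsilon+\tfrac12\Delta(\pi)\qquad\text{for every policy }\pi. \tag{3}$$
The initial pair $f=0$, $\epsilon=H$ satisfies (3). Steps 1 and 2 analyze a round that starts from an accurate $f$. Step 3 shows that passing preserves accuracy. Step 4 shows that failing produces a hard alternative. Step 5 sums the regret.

We need two probabilistic lemmas, proved in Appendices A and B. Given the history before a round, each holds with probability at least $1-\frac12T^{-2}$.

**Lemma 2.** *The policies played in Phase 1 satisfy $\sum_t\Delta_f(\pi_t)\le n\epsilon$. If Phase 1 is completed, then for every policy $\pi$,*
$$\Psi(\pi):=\mathbb E_\pi\sum_h\|\phi(S_h,A_h)\|^2_{\Lambda_h^{-1}}\le\frac Zn\Big(1+\frac{\Delta_f(\pi)}\epsilon\Big).$$

**Lemma 3.** *In a completed round, every $u\in\mathcal U\cup\{0\}$ satisfies*
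$$g_h^u=r_h+\langle\phi,z_h^u\rangle+P_hV_{h+1}^u\qquad\text{with}\quad\|z^u-u\|_\Lambda\le\beta.$$
*In particular, $\|z^u\|_2\le\|z^u\|_\Lambda\le B$. Moreover,*
$$\widehat\Delta_u\le2\Delta_{g^u}(\pi_f)+\epsilon,\qquad\Delta_{g^u}(\pi_f)\le2\widehat\Delta_u+\epsilon.$$

There are at most $T$ rounds, so both lemmas hold in all rounds with probability at least $1-1/T$. The complement contributes at most $2H$ to the regret. We work on the good event, and fix a round in which (3) holds. Recall that $n\epsilon\ge32HZB^2$.

#### Step 1: Cost and coverage

Condition (3) gives $\Delta\le2\Delta_f+2\epsilon$, and in particular $\Delta(\pi_f)\le2\epsilon$. By Lemma 2, the round incurs regret at most $6n\epsilon$, even if it is cut short.

Condition (3) also gives $\Delta_f\le\epsilon+\frac32\Delta$. In a completed round, it follows that
$$\Psi(\pi)\le\frac{2Z}{n\epsilon}\big(\epsilon+\Delta(\pi)\big)\qquad\text{for all }\pi. \tag{4}$$

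#### Step 2: Fitting errors act as reward changes

Fix $u$ and omit it from the notation. Let $e_h(s)=\max_ag_h(s,a)-V_h(s)$ be the amount removed by clipping. By Lemma 3,
$$\ell_h^g=V_h+e_h-r_h-\langle\phi,z_h\rangle-P_hV_{h+1}.$$
Summing along a trajectory gives an exact form of the telescope relation used in [9]:
$$\Delta_g(\pi)=a+\Delta(\pi)-\langle m(\pi),z\rangle+\mathbb E_\pi\sum_he_h(S_h), \tag{5}$$
where $a=\mathbb E\,V_1(S_1)-J(\pi^\star)$ does not depend on $\pi$. We claim that
$$\mathbb E_\pi\sum_h|e_h(S_h)|\le\tfrac18\big(\epsilon+\Delta(\pi)\big). \tag{6}$$

Fix $h$, and let $\zeta(s)$ be the value of $|\langle\phi,z_h\rangle|$ at the $g$-greedy action. Since $|r_h+P_hV_{h+1}|\le L_h-1$, we have $|e_h|\le(\zeta-1)_+$. Put
$$x=\mathbb E_\pi\big[\zeta(S_h)^2\,\mathbf 1\{\zeta(S_h)>1\}\big].$$
This quantity bounds both $\mathbb E_\pi|e_h|$ and $\mathbb P_\pi[\zeta(S_h)>1]$.

Let $\pi'$ agree with $\pi$, except that it switches to the $g$-greedy policy at stage $h$ when $\zeta(S_h)>1$. Then $\Delta(\pi')\le\Delta(\pi)+2Hx$. By (4),
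$$x\le B^2\Psi(\pi')\le\frac{\epsilon+\Delta(\pi)+2Hx}{16H}.$$
Thus $x\le(\epsilon+\Delta(\pi))/(8H)$, and summing over $h$ proves (6).

Now suppose that some reference policy $\pi_0$ satisfies
$$|\langle m(\pi)-m(\pi_0),z\rangle|\le\tfrac18\big(\epsilon+\Delta(\pi)\big)\qquad\text{for all }\pi. \tag{7}$$
By (5) and (6), there is a constant $a'$ such that
$$|\Delta_g(\pi)-\Delta(\pi)-a'|\le\tfrac14(\epsilon+\Delta(\pi))\qquad\text{for all }\pi.$$
Taking $\pi=\pi^\star$ and using $\Delta_g\ge0$ gives $a'\ge-\epsilon/4$. Taking $\pi=\pi_g$ and using $\Delta_g(\pi_g)=0$ gives $a'\le\epsilon/4$. Hence (7) implies
$$|\Delta_g(\pi)-\Delta(\pi)|\le\tfrac12\epsilon+\tfrac14\Delta(\pi)\qquad\text{for all }\pi. \tag{8}$$

#### Step 3: Passing certifies accuracy

If the round passes, Lemma 3 gives $\Delta_{g^u}(\pi_f)\le15\epsilon$ for all $u\in\mathcal U$. Fix a policy $\pi$, and let $y=m(\pi)-m(\pi_f)$. Subtract (5) at $\pi$ from (5) at $\pi_f$. Using (6) and $\Delta_{g^u}(\pi)\ge0$, we obtain
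$$\langle y,z^u\rangle\le15\epsilon+\Delta(\pi)-\Delta(\pi_f)+\tfrac18\big(2\epsilon+\Delta(\pi)+\Delta(\pi_f)\big)\le16\big(\epsilon+\Delta(\pi)\big).$$

Some probe satisfies
$$\langle y,u\rangle=129\beta\sqrt{dH}\,\|\Lambda^{-1/2}y\|_\infty\ge129\beta\|y\|_{\Lambda^{-1}}.$$
For this probe, $\langle y,z^u\rangle\ge128\beta\|y\|_{\Lambda^{-1}}$. Consequently,
$$|\langle y,z^0\rangle|\le\beta\|y\|_{\Lambda^{-1}}\le\tfrac18\big(\epsilon+\Delta(\pi)\big).$$
This is (7) for $z^0$, with $\pi_0=\pi_f$. By (8), $g^0$ is $(\epsilon/2)$-accurate. By induction, (3) holds in every round.

#### Step 4: Failing certifies hardness

Suppose that (7) holds with $\pi_0=\pi^\star$ for every probe. Then (8) gives $\Delta_{g^u}(\pi_f)\le3\epsilon$, so $\widehat\Delta_u\le7\epsilon$ and the round passes.

In a failed round, therefore, some $z=z^u$ and some $\pi$ violate (7) with $\pi_0=\pi^\star$. Mix $\pi$ into $\pi^\star$ with weight $\epsilon/(\epsilon+\Delta(\pi))$, and call the result $\pi'\in\Pi_\epsilon$. Using (4) and Lemma 3, we have
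$$|\langle m(\pi')-m(\pi^\star),z\rangle|>\frac\epsilon8,\qquad\|z\|_\epsilon^2\le\frac{4ZB^2}n,\qquad\|z\|_2\le B. \tag{9}$$

The first two inequalities give $n\epsilon\le256ZB^2\,W(\epsilon)^2/\epsilon$. Since the round was completed, $n\le T$. Hence $n\epsilon\le256ZB^2\,\mathcal C_T$.

Also, by (9), Lemma 1(b) applies to $v=\pm32z$ with $n'=\lfloor n/(2^{14}ZB^2)\rfloor$ episodes. It gives $n'\epsilon\le4\,\mathfrak M_T(M;32B)$. Since $\epsilon\le H$, every failed round satisfies
$$n\epsilon\le cZB^2\,G,\qquad G:=H+\min\{\mathcal C_T(M),\ \mathfrak M_T(M;32B)\}. \tag{10}$$

#### Step 5: Summing over rounds

At a fixed value of $\epsilon$, the round lengths double. The total regret at that value is therefore at most $12n\epsilon$, where $n$ is the length parameter of the last round. Either this round is also the first, so that $n\epsilon\le64HZB^2$, or it follows a failed round, to which (10) applies. In both cases the total is at most $cZB^2G$.

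Passing at $\epsilon=H2^{-j}$ takes at least $2^j$ episodes, so at most $\log_2T+2$ values of $\epsilon$ occur. The regret is thus at most $cZB^2\iota\,G$. Finally, $Z\asymp d^4H^4\iota^3$ and $B^2\asymp d^2H^4\iota$. ∎

## 5 Discussion

For linear MDPs, local stability of occupation measures determines the growth rate of the optimal regret, and one algorithm adapts to it. Curvature, gaps and margins are different ways of bounding the same modulus.

Three questions remain open. First, the factor $d^6H^8\iota^5$ is large, and specialized analyses give better factors within their own regimes. Second, our lower bound uses reward noise. The upper bound in terms of $\mathcal C_T$ remains valid for noiseless rewards, but with known rewards and nearly deterministic transitions, a smaller modulus may be appropriate. Third, the exploration phase uses linearity of the transitions, which is stronger than the Bellman completeness assumed in [9]. It would be interesting to find the corresponding theory for general function classes, such as those of [29], and to combine it with refined gap measures [5].

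## A Proof of Lemma 2

We use the following standard facts, the first two from martingale concentration [12] and the others from [1].

- **(F1)** Consider a martingale started at zero, with increments bounded by $K$ and total conditional variance at most $V$. With probability at least $1-e^{-x}$, it stays below $\sqrt{2Vx}+Kx$.
- **(F2)** Consider adapted variables in $[0,K]$. With probability at least $1-2e^{-x}$, each partial sum is at most twice the corresponding sum of conditional means plus $cKx$, and conversely.
- **(F3)** If $A\succeq A'\succ0$, then $A\preceq(\det A/\det A')A'$. If $A_1=I$, $A_{i+1}=A_i+x_ix_i^\top$ and $\|x_i\|_{A_i^{-1}}\le1$, then $\sum_{i\le k}\|x_i\|^2_{A_i^{-1}}\le2\log\det A_{k+1}$.
- **(F4)** Let $\phi_i$ be predictable, let $\eta_i$ be conditionally $\sigma$-sub-Gaussian, and put $A=I+\sum_i\phi_i\phi_i^\top$. With probability at least $1-e^{-x}$, we have $\|\sum_i\phi_i\eta_i\|^2_{A^{-1}}\le\sigma^2(\log\det A+2x)$.

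Condition on the history before the round, so that $f$ and $\varrho$ are fixed. Some action at each state has $\ell_h^f=0$, so $0\le U_h\le H-h+1$. The functions $b_h$, $q_h$ and $U_h$ can only decrease from one refresh to the next. Since $\Lambda_h,\Gamma_h\preceq(1+T^2)I$, there are at most $cdH\iota$ refreshes.

### A.1 Confidence bounds

We show that, with probability at least $1-\frac14T^{-2}$, every refresh satisfies
$$0\le q_h-P_hU_{h+1}\le2\alpha\|\phi\|_{\Gamma_h^{-1}}. \tag{11}$$

Each possible $U_{h+1}$ is determined by at most $cdH\iota$ vectors of norm at most $HT^2$, and at most $cdH\iota$ matrices between $0$ and $I$. These functions therefore have a $T^{-2}$-net in the supremum norm, of log-cardinality at most $cd^3H\iota(\iota+\log c_1)$. Take also a net of the Euclidean unit ball with mesh $\frac12(1+T^2)^{-1/2}$.

For net elements $\widetilde U$ and $y$, consider the martingale with increments
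$$\frac{\langle\phi_i,y\rangle}{\sigma_i^2}\big(\widetilde U(s_i')-P_h\widetilde U(s_i,a_i)\big)\,\mathbf 1\big\{P_h\widetilde U(s_i,a_i)\le2\sigma_i^2,\ \|y\|_{\Gamma_{h,i+1}}\le2\big\}.$$
Here $\Gamma_{h,i+1}$ is the matrix just after sample $i$ is added, which is determined before $s_i'$ is observed.

Since $\sigma_i^2\ge\alpha\|\phi_i\|_{\Gamma_{h,i}^{-1}}$, the increments are bounded by $2H/\alpha$. The conditional variance of $\widetilde U(s_i')$ is at most $HP_h\widetilde U(s_i,a_i)$, so the total conditional variance is at most $8H$. Apply (F1) with a union bound over $h$, $\widetilde U$ and $y$. For $c_1$ large, all these martingales stay below $\alpha/4$ with the required probability.

We now argue by induction over refreshes. By monotonicity and (11) at earlier refreshes, the current $U_{h+1}$ satisfies $P_hU_{h+1}(s_i,a_i)\le\sigma_i^2$ at every past sample. Its net approximation $\widetilde U$ thus satisfies the first condition in the indicator. Moreover, each vector in the unit ball of $\|\cdot\|_{\Gamma_h}$ lies within $\Gamma_h$-distance $\frac12$ of a net point, and that net point satisfies the second condition. It follows that
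$$\Big\|\sum_i\sigma_i^{-2}\phi_i\big(\widetilde U(s_i')-P_h\widetilde U(s_i,a_i)\big)\Big\|_{\Gamma_h^{-1}}\le\frac\alpha2.$$
Replacing $\widetilde U$ by $U_{h+1}$ adds at most $2$, and the ridge bias adds at most $H\sqrt d$. Hence $\|\widehat w_h-\mu_h(U_{h+1})\|_{\Gamma_h}\le\alpha$.

The previous $q_h$ also dominates $P_hU_{h+1}$, by monotonicity or, at the first refresh, because $U_{h+1}\le H-h$. This proves (11).

### A.2 A self-bounding inequality

In episode $t$, put
$$X_t=\mathbb E_{\pi_t}\sum_h\big\{b_h+(q_h-P_hU_{h+1})_+\big\},\qquad X=\sum_tX_t.$$
Let $N=\alpha\sum_{t,h}\|\phi\|_{\Gamma_h^{-1}}$ and $Q=\sum_{t,h}q_h$. These sums are over the realized samples, using the matrices just before each sample is added.

By the refresh rule and (F3), the current matrices are within a factor of two of those at the last refresh. The realized sum of the $b_h$ is therefore at most $cdH\iota$. By (11), the realized sum of $q_h-P_hU_{h+1}$ is at most $3N$. Unrolling the definition of $U_{h+1}$ along $\pi_t$ also gives $\mathbb E_{\pi_t}q_h\le X_t$.

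Applying (F2) twice, with total failure probability at most $\frac14T^{-2}$, yields
$$X\le6N+cdH^2\iota,\qquad Q\le2HX+cH^2\iota.$$
By Cauchy–Schwarz and (F3), applied to the vectors $\phi_i/\sigma_i$,
$$N^2\le c\alpha^2dH\iota\sum_{t,h}\sigma^2\le c\alpha^2dH\iota\,(Q+N+H)\le c\alpha^2dH^2\iota\,(N+dH^2\iota).$$
Hence $N\le c\alpha^2dH^2\iota$, and so $X\le Z$ for $c_2$ large.

### A.3 Cost and coverage

Along $\pi_t$, the definition of $U$ and (11) give
$$0\le\mathbb E\,U_1(S_1)=X_t-\varrho\,\Delta_f(\pi_t).$$
Summing over $t$ shows that $\sum_t\Delta_f(\pi_t)\le Z/\varrho=n\epsilon$.

For every action, (11) gives $U_h\ge b_h-\varrho\ell_h^f+P_hU_{h+1}$. The current $b_h$ dominates $\|\phi\|^2_{\Lambda_h^{-1}}$ for the final matrix $\Lambda_h$. Thus every policy $\pi$ satisfies
$$\Psi(\pi)-\varrho\,\Delta_f(\pi)\le\mathbb E\,U_1(S_1)\le X_t.$$
Averaging over the $n$ episodes proves the coverage bound. ∎

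## B Proof of Lemma 3

At each stage, consider the functions obtained by clipping $\max_a\langle\phi(\cdot,a),w\rangle$, with $\|w\|_2\le2B$. They have a $(1/T)$-net of log-cardinality at most $cd(\iota+\log c_1)$.

For each $V$ in this net, apply (F4) to the $cH$-sub-Gaussian noise
$$Y_i+V(s_i')-(r_h+P_hV)(s_i,a_i).$$
The discretization error is at most $2$, and the ridge bias is at most $3H\sqrt d$. For $c_1$ large, with probability at least $1-\frac14T^{-2}$, all $h$ and all $V$ in the class satisfy
$$\Big\|\Lambda_h^{-1}\sum_i\phi_i\big(Y_i+V(s_i')\big)-\theta_h-\mu_h(V)\Big\|_{\Lambda_h}\le\frac\beta{\sqrt H}.$$
By backward induction, the weight vector of each $g_h^u$ has norm at most $B+3H\sqrt d\le2B$, so each $V_h^u$ belongs to the class. Summing the squared bounds over $h$ gives $\|z^u-u\|_\Lambda\le\beta$.

On this event, $|g_h^u|\le2H+B\le3B$. The loss of a test episode therefore lies in $[0,6HB]$. Given Phase 1, the test episodes are independent, with mean loss $\Delta_{g^u}(\pi_f)$. Fact (F2) and a union bound over $u$ give the remaining inequalities with additive term $cHB\iota/n$. This term is at most $\epsilon$, because $n\epsilon\ge32HZB^2$. ∎

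## C Proofs of the corollaries

### C.1 Proof of Corollary 1

By Theorems 1 and 2, it suffices to study $\mathcal C_T$. For $\gamma'<\gamma$, we have $W(\epsilon)^2=O(\epsilon^{\gamma'})$ as $\epsilon\to0$, and hence $\mathcal C_T=O(T^{(1-\gamma')/(2-\gamma')})$.

For $\gamma<\gamma'<1$, we have $W(\epsilon)^2\ge\epsilon^{\gamma'}$ along a sequence $\epsilon\to0$. Taking $T=\lceil\epsilon^{\gamma'-2}\rceil$ gives $\mathcal C_T\ge\epsilon^{\gamma'-1}$. This identifies the exponent.

If $W^2/\epsilon$ is polylogarithmic, then so is $\mathcal C_T$, since values $\epsilon\le1/T$ contribute at most one. For the converse, take $T=\lceil\epsilon^{-2}\rceil$. For small $\epsilon$ we have $T\epsilon>\mathcal C_T$, which forces $W(\epsilon)^2/\epsilon\le\mathcal C_T$. ∎

### C.2 Proof of Corollary 2

(a) For the reward $\langle\phi,v_h\rangle$, the $Q$-function of $\pi^\star$ is $\langle\phi,y_h\rangle$ with $\|y_h\|_2\le2\sqrt{dH}\|v\|_2$. The performance difference identity [18] gives
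$$\langle m(\pi)-m(\pi^\star),v\rangle=\mathbb E_\pi\sum_h\langle\phi-\phi_h^\star,y_h\rangle,\qquad\Delta(\pi)=\mathbb E_\pi\sum_h\mathrm{adv}_h.$$
By (2) and Cauchy–Schwarz, the first quantity has absolute value at most $2H\sqrt{dL\Delta(\pi)}\,\|v\|_2$. Since $\lambda\|v\|_2^2\le\|v\|_\epsilon^2$, we obtain $W(\epsilon)^2\le16dH^2L\epsilon/\lambda$.

(b) Constants here may depend on $M$. The assumption on $V^\star$ ensures that each $w_j^\star$ is nonzero. Let $v$ be supported on stage $h$, with $\Sigma_hv_h=0$ and $v_h\ne0$. Since $\langle\phi_h^\star,w_h^\star\rangle=V_h^\star$ does not vanish almost surely, $v_h$ is not parallel to $w_h^\star$.

Follow $\pi^\star$, except at stage $h$. There, move through an angle $\delta$ along the boundary of the inner ball, toward the component of $v_h$ orthogonal to $w_h^\star$. For small $\delta$, the resulting policy satisfies
$$\Delta(\pi)\asymp\delta^2,\qquad\langle m(\pi)-m(\pi^\star),v\rangle\asymp\delta.$$
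It therefore suffices to show that $\|v\|_\epsilon^2=O(\epsilon)$. Then $W$ is bounded below near zero, and Theorem 1 completes the proof.

Let $k(s)=\langle\phi_h^\star(s),v_h\rangle^2$. For $j<h$, consider the expectation of $k(S_h)$ when starting from $(s,a)$ at stage $j$ and then following $\pi^\star$. It is a nonnegative linear function $\langle\phi(s,a),y_j\rangle$, with mean zero under $\pi^\star$.

Hence, at some state, this function attains its minimum over the inner ball at $\phi_j^\star(s)$. That point also maximizes $\langle\cdot,w_j^\star\rangle$ over the ball. It follows that $y_j=-t_jw_j^\star$ for some $t_j\ge0$. The performance difference identity now gives, for every $\pi$,
$$\mathbb E_\pi k(S_h)=\sum_{j<h}t_j\,\mathbb E_\pi\mathrm{adv}_j=O(\Delta(\pi)).$$
Together with (2), this yields
$$\|v\|_\pi^2\le2\,\mathbb E_\pi k(S_h)+2L\|v\|_2^2\,\Delta(\pi)=O(\Delta(\pi)).\qquad∎$$

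### C.3 Proof of Corollary 3

Let $\pi\in\Pi_\epsilon$. Couple its trajectory with that of $\pi^\star$ until it first selects a feature different from $\phi_h^\star(S_h)$. At that time, either the common state has gap less than $t$, or $\pi$ incurs advantage loss at least $t$. The probability of ever separating is therefore at most
$$p_0=\frac\epsilon t+\sum_h\mathbb P_{\pi^\star}[\mathrm{gap}_h(S_h)<t].$$
By Cauchy–Schwarz, $|\langle m(\pi)-m(\pi^\star),v\rangle|\le2\sqrt{Hp_0}\,\|v\|_\epsilon$. The triangle inequality gives $W(\epsilon)\le4\sqrt{Hp_0}$. ∎

### C.4 Proof of Corollary 4

Constants here may depend on $p$. Values $\epsilon>1/2$ contribute $O(1)$ to $\mathcal C_T$, so we assume $\epsilon\le1/2$.

**The modulus.** Consider $M_v$ with $v=(\nu,0)$ and small $\nu\ge0$. Its optimal action is $a_0=(2\nu/p)^{1/(p-1)}$. When $p=1$, we consider only $\nu=a_0=0$.

The gap of an action $a$ is convex in $a$. It is at least a constant multiple of $x^2(x+a_0)^{p-2}$, where $x=|a-a_0|$. By Jensen's inequality, the first coordinate of $m(\pi)$ varies over the $\epsilon$-optimal policies by
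$$O\big(\epsilon^{1/p}+\sqrt\epsilon\,a_0^{1-p/2}\big).$$
The same holds for the second coordinate, since the return is $\nu m_1+m_2/2$. Playing $a=0$ or $a=1$ with probability of order $\epsilon$ shows that $\|y\|_\epsilon^2\gtrsim\epsilon\|y\|_2^2$. Therefore
$$W(\epsilon)\lesssim\epsilon^{1/p-1/2}+a_0^{1-p/2},\qquad\mathcal C_T(M_v)\lesssim T^{\frac{2p-2}{3p-2}}+\sqrt T\,a_0^{1-p/2}. \tag{12}$$
By symmetry, the same bound holds for $M_{-v}$.

When $\nu=0$, the direction $y=(1,0)$ has $\|y\|_\epsilon^2=2\epsilon$. The actions $\pm(2\epsilon)^{1/p}$ then give $W(\epsilon)\gtrsim\epsilon^{1/p-1/2}$. This proves the first claim.

**The separation.** By Jensen's inequality, the given algorithm satisfies $\mathbb E_M\sum_ta_t^2\le T(4K/T)^{1/p}$. Choose
$$\nu^2=\frac1{4T}\Big(\frac T{4K}\Big)^{1/p},\qquad\text{so that}\quad a_0^p\asymp T^{-1/2}K^{-1/(2p-2)}.$$
Every policy has $\Delta_v+\Delta_{-v}\ge(p-1)a_0^p$. Lemma 1(a) with $n=T$ gives the stated lower bound on $M_v$ or $M_{-v}$.

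For large $T$, both instances satisfy the normalizations of Section 2.1. Since $a_0\lesssim T^{-1/(2p)}$, both terms in the bound on $\mathcal C_T$ in (12) have exponent strictly below $1/2$. Theorem 2 gives the claimed bound for $\mathsf A^\star$. ∎
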